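# Gaussian width bounds the smoothed number of Pareto-optimal solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

The general smoothed bounds on the number of Pareto-optimal solutions grow with the number of variables, and they require linear objectives with independent coefficients. For Gaussian noise we prove a bound that does neither. Take any finite set of solutions, one arbitrary objective, and $d$ further objectives, each the sum of an arbitrary function with range at most $M$ and a centered Gaussian field. The fields are independent of each other, but their covariances are arbitrary. Suppose that each field has expected maximum at most $\gamma$ and that its difference at any two solutions has standard deviation at least $\rho>0$. Then the expected number of Pareto-optimal solutions is at most $(16\gamma(M+7\gamma)/\rho^2)^d$. A two-parameter family of instances attains this bound up to a factor depending only on $d$. For paths with at most $h$ edges in a graph of bounded degree, with mean edge costs in $[0,1]$ and independent Gaussian noise of standard deviation $\sigma\le1$, the bound is $O(h^2/\sigma)^d$, however large the graph is.

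For bicriteria problems with distinct weights and standard Gaussian profit coefficients, we also prove an exact identity for the expected sum of squared distances between consecutive Pareto-optimal solutions. Finally, for fixed $n>d$ and independent coefficients with bounded densities on $[-1,1]$, we show that the typical number of Pareto-optimal solutions in $\{0,\dots,k\}^n$ is $\Theta(k^{2nd/(n+d)})$ for the worst unperturbed objective.

## 1 Introduction

We consider optimization problems with a finite set of solutions and several objective functions. A solution is *Pareto-optimal* if no other solution is at least as good in all objectives and better in one. Many exact algorithms maintain the set of these solutions, the *Pareto set*, and their running time is governed by its size. This size can be exponential, but in applications it tends to be moderate.

Smoothed analysis [21] explains the difference by letting an adversary choose an instance that is then perturbed at random. Beier, Röglin, Rösner, and Vöcking [3] analyzed solution sets $\mathcal S\subseteq\{0,\dots,k\}^n$ with an arbitrary weight function and a linear profit function. If the profit coefficients are independent, have densities at most $\phi$, and have bounded expected absolute value, then the expected number of Pareto-optimal solutions is $O(n^2k^2\phi)$.

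This bound depends on how the solutions are encoded. A route with fifty edges in a network with $m$ edges is a vector with $m$ coordinates, so the bound is $O(m^2\phi)$. For a large network this says little about the small Pareto sets that are observed in experiments [17]. The bound also does not cover correlated noise or nonlinear profits. One would like to know which property of an instance actually keeps the Pareto set small.

We answer this question for Gaussian noise. Three numbers suffice: the range of the unperturbed profits, the expected maximum of the noise (its *Gaussian width*), and the least amount of noise that separates two solutions. The resulting bound holds for any number of perturbed objectives. It uses no integrality, no linearity, and no independence within an objective.

It also explains the term $n^2k^2$, which is the squared Gaussian width of $\{0,\dots,k\}^n$ up to a constant. We show that the squared width measures the sum of the squared steps along the Pareto curve. It matches the *number* of steps only if the steps can be short, and for large $k$ they cannot.

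### 1.1 Related work

Beier and Vöcking [4] gave the first polynomial bound for binary bicriteria problems. Besides the upper bound above, the article [3] proves a lower bound of $\Omega(n^2k^2)$ when $k$ is at least a suitable multiple of $\log n$ and at most polynomial in $n$. It also derives a smoothed running time of $O(nm^3\phi)$ for the bicriteria Bellman–Ford algorithm on graphs with $n$ vertices and $m$ edges. Röglin and Rösner [18] treat non-integer solution sets that satisfy a condition on individual coordinates.

For $d$ perturbed linear objectives, polynomial bounds are due to Röglin and Teng [19] and to Moitra and O'Donnell [16]. Brunsch and Röglin [9] obtain $k^{O(d^2)}\cdot O(n^{2d}\phi^d)$ for quasiconcave densities, and lower bounds appear in [8]. All these upper bounds grow with the number of variables.

Polylogarithmic bounds are known when every solution receives its own independent noise. This includes the classical results on maxima of random vectors [2]. Damerow et al. [12] show that $N$ numbers from $[0,1]$ have polylogarithmically many left-to-right maxima in expectation under Gaussian noise of constant variance. Under uniform noise of constant width they can have $\Theta(\sqrt N)$ of them. Our main theorem contains both the independent and the linear Gaussian setting. The result on uniform noise shows that it does not extend to all bounded densities.

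Closest in spirit are anti-concentration results for a single Gaussian maximum. Chernozhukov, Chetverikov, and Kato [11] bound its concentration in terms of its expectation. Block et al. [5, 6] use the Gaussian width to bound the probability that a point far from the maximizer is almost optimal. We use the standard change of measure for shifted Gaussians and Stein's integration by parts [22]. Shifting the noise to give a winner a margin is an idea that also appears in the work of Kalai and Vempala [15].

The exponent $2n/(n+1)$, which is the case $d=1$ of our Theorem 4, is known from convex hull peeling. The grid $\{0,\dots,k\}^n$ has $\Theta(k^{2n/(n+1)})$ convex layers for fixed $n$. This is due to Har-Peled and Lidický [14] for $n=2$, and in general to Ambrus et al. [1] (lower bound) and Yan [23] (upper bound). If the weight of a point is minus the index of its layer, counted from the outside, then a generic linear profit has exactly one Pareto-optimal solution in each layer. These results therefore settle one particular weight function for $d=1$. Theorem 4 covers all weight functions and all $d<n$.

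### 1.2 Model and notation

Let $\mathcal S$ be a finite set with $|\mathcal S|\ge2$. An arbitrary deterministic weight $w\colon\mathcal S\to\mathbb R$ is to be minimized, and $d$ random profits $P^1,\dots,P^d\colon\mathcal S\to\mathbb R$ are to be maximized. We denote the Pareto set by $\mathcal P$ and the Euclidean norm by $|\cdot|$.

In a *Gaussian instance*, $P^j=f^j+G^j$. Here $f^j$ is an arbitrary deterministic function, and $G^1,\dots,G^d$ are independent centered Gaussian vectors indexed by $\mathcal S$. We write $\operatorname{dist}_j(x,y)$ for the standard deviation of $G^j(x)-G^j(y)$ and define
$$M_j=\max f^j-\min f^j,\qquad \gamma_j=\mathbf E\Big[\max_{x\in\mathcal S}G^j(x)\Big],\qquad \rho_j=\min_{x\ne y}\operatorname{dist}_j(x,y).$$
We always assume $\rho_j>0$. Since $\mathbf E[\max\{G^j(x),G^j(y)\}]=\operatorname{dist}_j(x,y)/\sqrt{2\pi}$, we have
$$\operatorname{dist}_j(x,y)\le\sqrt{2\pi}\,\gamma_j\quad\text{for all }x,y\in\mathcal S.\tag{1}$$

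In a *linear instance*, $\mathcal S\subseteq\mathbb R^n$ and $P^j(x)=p^j\cdot x$, and the $dn$ coefficients are independent. Such an instance is

- *$\sigma$-perturbed* if each coefficient is Gaussian with mean in $[-1,1]$ and standard deviation $\sigma\in(0,1]$;
- *$\phi$-bounded* if each coefficient has a density that is supported on $[-1,1]$ and bounded by $\phi\ge1$.

Fix a linear order $\prec$ on $\mathcal S$ along which $w$ is non-decreasing. We call $x$ a *record* if for every $y\prec x$ there is a $j$ with $P^j(x)>P^j(y)$. In all our models the values of each $P^j$ are almost surely distinct, and then every Pareto-optimal solution is a record. If $w$ is injective, the two notions coincide.

We use two standard facts [7]. First, if $Z$ is a $D$-Lipschitz function of a standard Gaussian vector, then
$$\operatorname{Var}[Z]\le D^2\qquad\text{and}\qquad\mathbf E[e^{tZ}]\le e^{t\mathbf E[Z]+t^2D^2/2}\quad\text{for all }t.\tag{2}$$
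Second, the maximum of $N$ centered Gaussians with variance at most $s^2$ has expectation at most $s\sqrt{2\ln N}$. For $N\ge2$ independent standard Gaussians this is tight up to a constant factor.

### 1.3 Our results

Our main result is the following bound.

**Theorem 1** *Every Gaussian instance satisfies*
$$\mathbf E[|\mathcal P|]\le\prod_{j=1}^d\frac{16\,\gamma_j\,(M_j+7\gamma_j)}{\rho_j^2}.$$

The next theorem shows that the bound is tight in terms of its parameters, for ratios $M_j/\gamma_j$ ranging from zero to an exponential function of $(\gamma_j/\rho_j)^2$.

**Theorem 2** *Fix $d\ge1$. For all integers $L\ge2$ and $1\le b\le L$, there is a Gaussian instance with $\rho_j=\sqrt2$, $\gamma_j=\Theta(\sqrt{\ln L})$, and $M_j=\Theta((b-1)\sqrt{\ln L})$ for all $j$, in which $\mathbf E[|\mathcal P|]\ge(b\ln L)^d/(2\,d!)$. This is within a factor depending only on $d$ of the bound in Theorem 1.*

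For $d=1$, the Gaussian width also gives a lower bound on individual instances. Let $\mathcal S\subseteq\mathbb R^n$, let $w$ be injective, and let the profit be $p\cdot x$. List the Pareto-optimal solutions as $y_0,\dots,y_q$ by increasing weight, put $t_\ell=p\cdot y_\ell$, and define
$$\operatorname{len}(\mathcal P)=\sum_{\ell=1}^q|y_\ell-y_{\ell-1}|^2.$$
The solution $y_0$ is the one of least weight and does not depend on $p$. We translate $\mathcal S$ so that $y_0=0$.

**Theorem 3** *In this setting the following holds.*

*(a) If $p$ is a standard Gaussian vector, then*
$$\mathbf E[\operatorname{len}(\mathcal P)]=\mathbf E\Big[t_q^2-|y_q|^2+\sum_{\ell=1}^q(t_\ell-t_{\ell-1})^2\Big].$$
*In particular, with $\gamma=\mathbf E[\max_{x\in\mathcal S}p\cdot x]$ and $D=\max_{x\in\mathcal S}|x|$,*
$$\gamma^2-D^2\le\mathbf E[\operatorname{len}(\mathcal P)]\le2\gamma^2+2D^2.$$

*(b) If the instance is $\phi$-bounded and $\mathcal S$ lies in a translate of $[0,k]^n$, then $\mathbf E[\operatorname{len}(\mathcal P)]\le4\phi n^2k^2$.*

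Part (a) is a conservation law. If $D\le\gamma/2$, the expected length is $\Theta(\gamma^2)$ for *every* injective weight function. The adversary can only choose between many short steps and few long ones. Part (b) gives $\mathbf E[|\mathcal P|]\le1+4\phi n^2k^2/\rho^2$ for any set of real points in $[0,k]^n$ with pairwise distances at least $\rho$. For $\rho=1$ this recovers the $O(n^2k^2\phi)$ bound of [3] for densities supported on $[-1,1]$.

When $k$ is large compared to $n$, there are too few short integer vectors to build the Pareto curve from. For a fixed number of variables, the correct exponent of $k$ is the harmonic mean of $n$ and $d$.

**Theorem 4** *Fix $n>d\ge1$, $\phi\ge1$, and $\varepsilon\in(0,1)$. There are constants $c,C>0$ such that the following holds for all integers $k\ge1$ and all $\phi$-bounded linear instances.*

*(a) For every $\mathcal S\subseteq\{0,\dots,k\}^n$ and every $w$, we have $|\mathcal P|\le Ck^{2nd/(n+d)}$ with probability at least $1-\varepsilon$.*

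*(b) For $\mathcal S=\{0,\dots,k\}^n$ and $w(x)=\sum_i(x_i-\lfloor k/2\rfloor)^2$, we have $|\mathcal P|\ge ck^{2nd/(n+d)}$ with probability at least $1-\varepsilon$.*

Theorem 4 concerns the typical size of the Pareto set. For $d\ge2$ we do not prove a matching upper bound on the expectation. For $d=1$ we prove one up to a logarithmic factor.

**Theorem 5** *Consider a $\phi$-bounded linear instance with $d=1$, an arbitrary weight function, and $\mathcal S\subseteq\{0,\dots,k\}^n$, where $k\ge n\ge2$. Then*
$$\mathbf E[|\mathcal P|]=O\Big(\phi n^2k^2\cdot\frac{\log n}{\log k}\Big).$$
*For fixed $n$, moreover, $\mathbf E[|\mathcal P|]=O\big(\phi\,k^{2n/(n+1)}(\log k)^{2/(n+1)}\big)$.*

Hence the assumption that $k$ is polynomial in $n$, made in the $\Omega(n^2k^2)$ lower bound of [3], is necessary.

**Integer and combinatorial problems** Theorem 1 has the following consequences for linear objectives.

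**Corollary 1** *Consider a $\sigma$-perturbed linear instance.*

*(a) If $\mathcal S\subseteq\{0,\dots,k\}^n$, then $\mathbf E[|\mathcal P|]\le(25n^2k^2/\sigma)^d$.*

*(b) If $\mathcal S$ consists of binary vectors with at most $h$ ones each, then*
$$\mathbf E[|\mathcal P|]\le\Big(\frac{46\,h^{3/2}\sqrt{\ln|\mathcal S|}}{\sigma}+224\,h\ln|\mathcal S|\Big)^d.$$

In part (a), the dependence on $k$ is $k^{2d}$, compared with $k^{O(d^2)}$ in the model of [9]. Part (b) applies to spanning trees, matchings, and tours in graphs on $n$ vertices. It gives $O(n^2\sqrt{\log n}/\sigma+n^2\log n)^d$, where the bounds in terms of the number of variables give order $(n^4\phi)^d$ for dense graphs.

**Knapsack problem** For knapsack instances, Theorem 3 determines the leading term, and this term does not depend on the weights.

**Corollary 2** *Let $\mathcal S=\{0,\dots,k\}^n$ with $n\ge2$, let $p$ be a standard Gaussian vector, and let $w$ be any linear function with positive coefficients that is injective on $\mathcal S$. Then*
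$$\mathbf E[\operatorname{len}(\mathcal P)]=\frac{n(n-1)k^2}{2\pi}+O\big(nk\sqrt{\log n}\big).$$

For $k=1$, the left-hand side is the expected total number of times that an item enters or leaves the optimal knapsack as the capacity grows from zero to infinity.

**Shortest path problem** Consider a directed graph with $m\ge4$ edges, a source $s$, and out-degrees at most $\Delta$, where $2\le\Delta\le m$. Each edge has an arbitrary positive weight and $d$ costs. All costs are independent Gaussians with means in $[0,1]$ and standard deviation $\sigma\le1$.

**Corollary 3**

*(a) Among the simple paths from $s$ to a given vertex with at most $h$ edges, the expected number of Pareto-optimal ones is $O(h^2\sqrt{\log\Delta}/\sigma+h^2\log\Delta)^d$.*

*(b) Let $d=1$, let the mean costs lie in $[a,1]$ with $a>0$, and let $\sigma\le a/(4\sqrt{\ln m})$. Suppose that every vertex is reached from $s$ by a minimum-weight path with at most $H$ edges. Then there is an event of probability at least $1-2/m$, conditioned on which the bicriteria Dijkstra algorithm computes the Pareto sets of all vertices in expected time*
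$$O\Big(m\log m\cdot\frac{H^2\sqrt{\log\Delta}}{a^2\sigma}\Big).$$

The bound in (a) does not depend on the size of the graph. For $d=1$ the factor $h^2$ is necessary: a chain of $h$ pairs of parallel edges encodes a knapsack instance with centered Gaussian profits, for which [3, Sect. 3.1] gives $\Omega(h^2)$. The running time in (b) is nearly linear if $H$, $1/a$, and $1/\sigma$ are polylogarithmic in $m$.

Sections 2 to 4 contain the upper bounds and the identity, and Sect. 5 contains the lower bounds.

## 2 Upper bound for Gaussian instances

Solutions whose profit vectors are far apart can be counted by a volume argument, but records may have very close profits. To separate a record $x$ from its predecessors, we shift the noise slightly in the direction of $x$. This shift is different for every $x$. We will see that, after one correction of the profits that is common to all $x$, it gives $x$ an advantage over each $y$ proportional to their squared distance.

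Let $\Gamma_j\ge\gamma_j$ and $\delta_j>0$ be parameters, and put $\lambda_j=1/(4\Gamma_j)$. We call a solution $x$ *isolated* if for every $y\prec x$ there is a $j$ with
$$\Big|P^j(x)-P^j(y)+\frac{\lambda_j}{2}\operatorname{dist}_j(x,y)^2\Big|>\delta_j.\tag{3}$$

**Lemma 1** *The expected number of isolated solutions is at most*
$$\prod_{j=1}^d2\Big(1+\frac{M_j+6.2\,\Gamma_j}{\delta_j}\Big).$$

We first derive the theorem from this lemma.

*Proof of Theorem 1* Choose $\Gamma_j=\gamma_j$ and $\delta_j=\lambda_j\rho_j^2/2=\rho_j^2/(8\gamma_j)$. If $x$ is a record and $y\prec x$, then $P^j(x)>P^j(y)$ for some $j$, and (3) holds for this $j$. Hence every record is isolated. By (1), we have $\delta_j\le\pi\gamma_j/4\le0.8\gamma_j$. The $j$th factor in Lemma 1 is therefore at most
$$\frac{2(M_j+7\gamma_j)}{\delta_j}=\frac{16\gamma_j(M_j+7\gamma_j)}{\rho_j^2}.\qquad\square$$

*Proof of Lemma 1* Fix a solution $x_0$. Subtracting $G^j(x_0)$ from all values of $G^j$ changes neither $\gamma_j$ nor any difference of profits. We may thus write
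$$G^j(x)=g^j\cdot a^j(x),\qquad a^j(x_0)=0,$$
with independent standard Gaussian vectors $g^1,\dots,g^d$ and deterministic vectors $a^j(x)$. Then $\operatorname{dist}_j(x,y)=|a^j(x)-a^j(y)|$. By (1), the number $D_j=\max_x|a^j(x)|$ satisfies $D_j^2\le2\pi\Gamma_j^2$. The random variables
$$Z_j=\max_x g^j\cdot a^j(x)\qquad\text{and}\qquad Z_j'=\max_x\big(-g^j\cdot a^j(x)\big)$$
have mean $\gamma_j$ and are $D_j$-Lipschitz functions of $g^j$.

For $g=(g^1,\dots,g^d)$, define the *corrected profits*
$$Q^j(y;g)=f^j(y)+g^j\cdot a^j(y)-\frac{\lambda_j}{2}|a^j(y)|^2.$$
For a solution $x$, define the shift $v_x=(\lambda_1a^1(x),\dots,\lambda_da^d(x))$. Expanding the squares gives
$$Q^j(x;g+v_x)-Q^j(y;g+v_x)=P^j(x)-P^j(y)+\frac{\lambda_j}{2}|a^j(x)-a^j(y)|^2,\tag{4}$$
where the profits on the right are those for the noise $g$.

Let $F_x$ be the set of all $g$ such that for every $y\prec x$ there is a $j$ with $|Q^j(x;g)-Q^j(y;g)|>\delta_j$. By (4), the solution $x$ is isolated exactly if $g+v_x\in F_x$. The density of $g+v_x$ with respect to the law of $g$ is $\exp(g\cdot v_x-|v_x|^2/2)$. Since $g\cdot v_x\le\sum_j\lambda_jZ_j$, we obtain
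$$\mathbf{Pr}[x\text{ is isolated}]=\mathbf E\big[\mathbf 1_{F_x}(g)\,e^{g\cdot v_x-|v_x|^2/2}\big]\le\mathbf E\Big[\mathbf 1_{F_x}(g)\prod_{j=1}^de^{\lambda_jZ_j}\Big].\tag{5}$$

Now fix $g$. The values of $Q^j(\cdot\,;g)$ lie in an interval of length
$$R_j=M_j+Z_j+Z_j'+\lambda_jD_j^2/2.$$
Hence the corrected profit vectors are covered by at most $\prod_j(1+R_j/\delta_j)$ boxes with side lengths $\delta_1,\dots,\delta_d$. If two solutions $y\prec x$ have their vectors in the same box, then $g\notin F_x$. So each box contains at most one solution $x$ with $g\in F_x$, and
$$\sum_x\mathbf 1_{F_x}(g)\le\prod_{j=1}^d(1+R_j/\delta_j).$$

Sum (5) over $x$. As the vectors $g^j$ are independent, the expected number of isolated solutions is at most
$$\prod_{j=1}^d\mathbf E\big[e^{\lambda_jZ_j}(1+R_j/\delta_j)\big].$$
We bound each factor by the Cauchy–Schwarz inequality. By (2),
$$\mathbf E[e^{2\lambda_jZ_j}]^{1/2}\le e^{\lambda_j\Gamma_j+\lambda_j^2D_j^2}\le e^{1/4+\pi/8}<2.$$
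Also by (2), both $Z_j$ and $Z_j'$ have $L^2$-norm at most $\sqrt{1+2\pi}\,\Gamma_j$. Thus
$$\mathbf E[R_j^2]^{1/2}\le M_j+\big(2\sqrt{1+2\pi}+\pi/4\big)\Gamma_j\le M_j+6.2\,\Gamma_j.$$
The triangle inequality in $L^2$ completes the proof. $\square$

*Proof of Corollary 1* Distinct integer vectors have distance at least one, so $\rho_j\ge\sigma$. In (a), we have $M_j\le nk$ and $\gamma_j\le\sigma nk/\sqrt{2\pi}$. Each factor in Theorem 1 is then at most
$$\frac{16}{\sqrt{2\pi}}\Big(1+\frac7{\sqrt{2\pi}}\Big)\frac{n^2k^2}{\sigma}\le\frac{25n^2k^2}{\sigma}.$$
In (b), we have $M_j\le2h$. Each $G^j(x)$ has variance at most $\sigma^2h$, so $\gamma_j\le\sigma\sqrt{2h\ln|\mathcal S|}$. Inserting these bounds into Theorem 1 gives the claim. $\square$

*Proof of Corollary 3* Take the negated costs as profits. No simple path to a given vertex is a proper prefix of another one. Hence there are at most $\Delta^h$ such paths with at most $h$ edges, and (a) follows from Corollary 1(b).

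For (b), let $\mathcal G$ be the event that every cost is within $a/2$ of its mean. It fails with probability at most $2me^{-a^2/(8\sigma^2)}\le2/m\le1/2$. On $\mathcal G$, all costs lie in $[a/2,3/2]$. A Pareto-optimal path to $v$ costs no more than any minimum-weight path to $v$, because it would otherwise be dominated. So it costs at most $3H/2$ and has at most $3H/a$ edges. It is then also Pareto-optimal among the simple paths with at most $3H/a$ edges. Since $\sqrt{\ln\Delta}\le1/\sigma$, part (a) shows that the Pareto set $\mathcal P_v$ of $v$ satisfies
$$\mathbf E\big[|\mathcal P_v|\bigm|\mathcal G\big]=O\big(H^2\sqrt{\log\Delta}/(a^2\sigma)\big).$$

We use the label-setting algorithm [13, 20] in the following implementation. Each vertex keeps a list of permanent labels (weight, cost), starting with $(0,0)$ at $s$. For each edge $(u,v)$, a priority queue holds the extension along $(u,v)$ of the first label of $u$ that this edge has not yet processed, if there is one. The lexicographically smallest entry is extracted. It is appended to the list of $v$ if this list is empty or its last label has larger cost.

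For positive weights and costs, the permanent labels are exactly the Pareto-optimal ones. The queue has at most $m$ entries, and each pair of an edge $(u,v)$ and a label of $u$ passes through it once. The running time is therefore $O\big(\log m\cdot\sum_{(u,v)}|\mathcal P_u|\big)$, and (b) follows by linearity of expectation. $\square$

## 3 The length of the Pareto curve

In this section $d=1$. Theorem 3 rests on one vector field. List $\mathcal S$ as $x_1=0,x_2,\dots,x_N$ by increasing weight, and define
$$T_s(p)=\max_{u\le s}\,p\cdot x_u,\qquad\Phi(p)=\sum_{s=2}^N\big(T_s(p)-T_{s-1}(p)\big)\,x_s.$$

**Lemma 2** *The field $\Phi$ is Lipschitz continuous. At every $p$ for which all profits are distinct,*
$$2\,\frac{\partial\Phi_i}{\partial p_i}=y_{q,i}^2+\sum_{\ell=1}^q(y_{\ell,i}-y_{\ell-1,i})^2\qquad\text{and}\qquad2\,p\cdot\Phi=t_q^2+\sum_{\ell=1}^q(t_\ell-t_{\ell-1})^2.$$

*Proof of Theorem 3* For a Lipschitz field and a standard Gaussian vector $p$, integration by parts [22] gives $\mathbf E[\operatorname{div}\Phi]=\mathbf E[p\cdot\Phi]$. By Lemma 2, this is the identity in (a).

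The number $t_q$ is the maximum profit, so (2) gives $\gamma^2\le\mathbf E[t_q^2]\le\gamma^2+D^2$. We have $0\le|y_q|^2\le D^2$. As $0=t_0<\dots<t_q$, we also have $0\le\sum_\ell(t_\ell-t_{\ell-1})^2\le t_q^2$. This proves the two inequalities in (a).

For (b), all coordinates of the translated solutions lie in $[-k,k]$. For $p\in[-1,1]^n$ we therefore have $|\Phi_i(p)|\le kT_N(p)\le nk^2$. Condition on all coefficients except $p_i$. Almost surely, Lemma 2 then applies for all but finitely many values of $p_i$. The derivative $\partial\Phi_i/\partial p_i$ is non-negative, and the density of $p_i$ is at most $\phi$. Hence the conditional expectation of $\sum_\ell(y_{\ell,i}-y_{\ell-1,i})^2$ is at most
$$2\phi\int_{-1}^1\frac{\partial\Phi_i}{\partial p_i}\,dp_i=2\phi\big(\Phi_i|_{p_i=1}-\Phi_i|_{p_i=-1}\big)\le4\phi nk^2.$$
Summing over $i$ proves (b). $\square$

*Proof of Lemma 2* Each $T_s$ is a maximum of finitely many linear functions, so $\Phi$ is Lipschitz. If all profits are distinct, then $T_s>T_{s-1}$ holds exactly when $x_s$ is Pareto-optimal. Hence
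$$\Phi(p)=\sum_{\ell=1}^q\big(p\cdot(y_\ell-y_{\ell-1})\big)\,y_\ell,$$
and the sequence $y_0,\dots,y_q$ is constant in a neighborhood of $p$. It follows that
$$\frac{\partial\Phi_i}{\partial p_i}=\sum_\ell(y_{\ell,i}-y_{\ell-1,i})\,y_{\ell,i}\qquad\text{and}\qquad p\cdot\Phi=\sum_\ell(t_\ell-t_{\ell-1})\,t_\ell.$$
Apply $2(\alpha-\beta)\alpha=(\alpha-\beta)^2+\alpha^2-\beta^2$ to every term. The differences of squares telescope, and $y_0=0$ and $t_0=0$. $\square$

*Proof of Corollary 2* The solution $y_q$ contains $k$ copies of each item with positive profit and nothing else. Thus $t_q=k\sum_i\max\{p_i,0\}$, and
$$\mathbf E[t_q^2]=k^2\Big(\frac n2+\frac{n(n-1)}{2\pi}\Big),\qquad\mathbf E[|y_q|^2]=\frac{k^2n}{2}.$$
For $\ell\ge1$, removing one item from $y_\ell$ yields a lighter solution, whose profit is at most $t_{\ell-1}$. So $t_\ell-t_{\ell-1}\le\|p\|_\infty$, and $\sum_\ell(t_\ell-t_{\ell-1})^2\le\|p\|_\infty t_q$. By the Cauchy–Schwarz inequality, the expectation of this is $O(nk\sqrt{\log n})$. Now apply Theorem 3(a). $\square$

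## 4 Upper bounds for large domains

### 4.1 One perturbed objective

Theorem 3 limits the number of long steps on the Pareto curve. Short steps are limited because each of them gains a noticeable amount of profit.

*Proof of Theorem 5* Breaking ties in $w$ according to $\prec$ cannot decrease $|\mathcal P|$, so we assume that $w$ is injective. Let $r\ge1$, and call a step $y_\ell-y_{\ell-1}$ *long* if its norm exceeds $r$ and *short* otherwise. By Theorem 3(b), the expected number of long steps is at most $4\phi n^2k^2/r^2$.

Define
$$\mu=\min_z|p\cdot z|\qquad\text{and}\qquad W_r=\sum_z\frac1{\|z\|_\infty},$$
where $z$ ranges over the integer vectors with $0<|z|\le r$. For each such $z$, condition on all coefficients except one for which $|z_i|$ is largest. A union bound then gives $\mathbf{Pr}[\mu\le t]\le2\phi tW_r$.

Every short step increases the profit by at least $\mu$, and the total increase is at most $nk$. The number $X$ of short steps therefore satisfies $X\le\min\{(k+1)^n,nk/\mu\}$. Hence
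$$\mathbf E[X]\le1+\int_1^{(k+1)^n}\frac{2\phi nkW_r}{u}\,du=1+2\phi n^2kW_r\ln(k+1).$$
Altogether,
$$\mathbf E[|\mathcal P|]\le2+\frac{4\phi n^2k^2}{r^2}+2\phi n^2kW_r\ln(k+1).\tag{6}$$

For fixed $n\ge2$ we have $W_r=O(r^{n-1})$. The choice $r=(k/\ln k)^{1/(n+1)}$ in (6) proves the second claim.

If $k<(2n+1)^2$, then $\log k=O(\log n)$, and the first claim follows directly from Theorem 3(b). Otherwise, choose
$$r^2=\Big\lfloor\frac{\ln k}{2\ln(2n+1)}\Big\rfloor\ge1.$$
An integer vector of norm at most $r$ is a sum of $r^2$ vectors from $\{0,\pm e_1,\dots,\pm e_n\}$. So $W_r\le(2n+1)^{r^2}\le\sqrt k$. Since $k^{3/2}\ln(k+1)=O(k^2/\log k)$, the first claim follows from (6). $\square$

### 4.2 Several perturbed objectives

We now fix the notation for both parts of Theorem 4. Let $A$ be the $d\times n$ matrix with rows $p^1,\dots,p^d$. In a $\phi$-bounded instance, the density of $A$ is at most $(\phi\sqrt{2\pi e})^{nd}$ times the standard Gaussian density. After decreasing $\varepsilon$ by this constant factor, it suffices to prove both parts for a standard Gaussian matrix $A$. We may also assume that $k$ is large, since bounded values of $k$ can be absorbed into $c$ and $C$.

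For a constant $\eta\in(0,1]$, let
$$r=\eta\,k^{d/(n+d)},\qquad\delta=r^2/k,\qquad K=\{z\in\mathbb R^n:\ |z|\le r,\ \|Az\|_\infty\le\delta\}.$$
Then $\delta\le r\le k$, and
$$r^{n-d}\delta^d=\eta^{n+d},\qquad(k/\delta)^d=\eta^{-2d}\,k^{2nd/(n+d)}.\tag{7}$$
Let $\mathcal E$ be the event that $K$ contains no nonzero integer vector.

**Lemma 3** *If $\eta$ is small enough in terms of $n$ and $\varepsilon$, then $\mathbf{Pr}[\mathcal E]\ge1-\varepsilon/2$.*

We fix such an $\eta$.

*Proof of Theorem 4(a)* We apply Lemma 1 with $M_j=0$ and $\Gamma_j=nk$, so that $\lambda_j=1/(4nk)$, and with $\delta_j=\lambda_jr^2/2=\delta/(8n)$. Note that $\operatorname{dist}_j(x,y)=|x-y|$.

We claim that on $\mathcal E$ every record $x$ is isolated. Let $y\prec x$ and $z=x-y$.

- If $|z|\ge r$, choose $j$ with $p^j\cdot z>0$. Then (3) holds for this $j$.
- If $|z|<r$, then $\mathcal E$ provides a $j$ with $|p^j\cdot z|>\delta$. The left-hand side of (3) then exceeds $\delta-\delta_j\ge\delta_j$.

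By Lemma 1, the expected number of isolated solutions is $O((k/\delta)^d)$. Markov's inequality, Lemma 3, and (7) complete the proof. $\square$

*Proof of Lemma 3* For $z\ne0$, the entries of $Az$ are independent centered Gaussians with standard deviation $|z|$. Thus $\mathbf{Pr}[\|Az\|_\infty\le\delta]\le(\delta/|z|)^d$. There are $O(s^{n-1})$ integer vectors with $\|z\|_\infty=s$. Since $n>d$, a union bound shows that $\mathcal E$ fails with probability
$$O\Big(\delta^d\sum_{1\le s\le r}s^{n-1-d}\Big)=O(\delta^dr^{n-d})=O(\eta^{n+d}).\qquad\square$$

## 5 Lower bounds on the number of Pareto-optimal solutions

### 5.1 Lower bound for Gaussian instances

We arrange clusters of independent solutions on a grid so that no cluster dominates a later one.

*Proof of Theorem 2* Let $\mathcal S=\{0,\dots,b-1\}^d\times\{1,\dots,L\}$ and $N=|\mathcal S|$, so that $L\le N\le L^{d+1}$. All values $G^j(x)$ are independent standard Gaussians. Put $\beta=\sqrt{8\ln(4dN)}$ and $f^j(u,\ell)=\beta u_j$. The parameters $\rho_j$, $\gamma_j$, and $M_j$ are then as stated.

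The solutions with the same vector $u$ form a *cluster*. We choose an injective weight function that lists the clusters one after the other by non-decreasing $\sum_ju_j$, and that lists each cluster by increasing $\ell$.

With probability at least $1-2dNe^{-\beta^2/8}=1/2$, all noise values lie in $(-\beta/2,\beta/2)$. Assume that this happens. If cluster $u'$ precedes cluster $u$, then $u'_j<u_j$ for some $j$. In objective $j$, every solution of $u$ is then better than every solution of $u'$. Hence every solution that is a record within its own cluster is Pareto-optimal.

The number of such solutions depends only on the relative order of the noise values in each objective. It is therefore independent of the event above, which depends only on the unordered sets of these values. Thus $\mathbf E[|\mathcal P|]\ge b^dR_d(L)/2$, where $R_d(L)$ is the expected number of records among $L$ independent standard Gaussian vectors in $\mathbb R^d$.

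It remains to recall the classical estimate of $R_d(L)$ (see [2]). Put $R_0=1$. Sorting by the last coordinate shows that the expected number of undominated vectors among the first $\ell$ is $R_{d-1}(\ell)$. By symmetry, the $\ell$th vector is a record with probability $R_{d-1}(\ell)/\ell$. Hence
$$R_d(L)=\sum_{L\ge\ell_1\ge\dots\ge\ell_d\ge1}\frac1{\ell_1\cdots\ell_d}\ge\frac{(\ln L)^d}{d!}.$$
For these instances, the bound in Theorem 1 is $O((b\ln L)^d)$. $\square$

### 5.2 Lower bound for a fixed number of variables

We continue with the notation of Sect. 4.2. On the event $\mathcal E$, which gave the upper bound, the integer points are evenly spread at the scale of $K$. We use this to find a Pareto-optimal profit vector within distance $O(\delta)$ of every point of a region of volume $\Omega(k^d)$.

*Proof of Theorem 4(b)* Translate $\mathcal S$ so that $w(x)=|x|^2$. Then $\mathcal S$ contains all integer vectors with $\|x\|_\infty\le\lfloor k/2\rfloor$. Choose a constant $B\ge1$ such that all $d$ singular values of $A$ lie in $[1/B,B]$ with probability at least $1-\varepsilon/2$. Assume that this event and $\mathcal E$ both occur. All implied constants below depend only on $n$, $d$, $B$, and $\eta$.

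**Claim** *There is a $\mu=O(1)$ with $\mathbb R^n=\mathbb Z^n+\mu K$.*

*Proof* The symmetric convex body $K$ contains every sum $u+v$ with $u\in\ker A$, $|u|\le r/2$, $v\perp\ker A$, and $|v|\le\delta/(2B)$. By (7), it follows that $\operatorname{vol}(K)=\Omega(r^{n-d}\delta^d)=\Omega(1)$.

Let $\nu_1\le\dots\le\nu_n$ be the successive minima of $K$ with respect to $\mathbb Z^n$. The event $\mathcal E$ implies $\nu_1\ge1$. Minkowski's second theorem [10] states that $\nu_1\cdots\nu_n\operatorname{vol}(K)\le2^n$, so $\nu_n=O(1)$. The body $\nu_nK$ contains $n$ linearly independent integer vectors. Writing a point in this basis and rounding its coefficients proves the claim with $\mu=n\nu_n/2$. $\square$

Put $\kappa=1/(8B\sqrt d)$. For $\alpha\in[\kappa k,2\kappa k]^d$, let $y=A^\top\alpha$ and $\tau=Ay$. Then $|y|\le k/4$.

Choose $v$ with $Av=(\mu\delta,\dots,\mu\delta)$ and $|v|\le B\sqrt d\,\mu\delta$. By the claim, there is an $x\in\mathbb Z^n$ with $x-y-v\in\mu K$. The vector $e=x-y$ satisfies $|e|=O(r)$, and all entries of $Ae$ lie in $[0,2\mu\delta]$. Since $r=o(k)$, we have $x\in\mathcal S$ for large $k$. Using $r^2=k\delta$, we obtain
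$$|x|^2=|y|^2+2\alpha\cdot Ae+|e|^2\le|y|^2+O(k\delta).$$

Let $x^*$ be a Pareto-optimal solution that equals or dominates $x$. Then $Ax^*\ge Ax\ge\tau$ in every coordinate. Moreover,
$$|y|^2+2\alpha\cdot(Ax^*-\tau)=|y|^2+2y\cdot(x^*-y)\le|x^*|^2\le|x|^2\le|y|^2+O(k\delta).$$
All entries of $Ax^*-\tau$ are non-negative, and all entries of $\alpha$ are at least $\kappa k$. Hence $\|Ax^*-\tau\|_\infty=O(\delta)$.

As $\alpha$ varies, $\tau=AA^\top\alpha$ ranges over a set of volume $\det(AA^\top)(\kappa k)^d=\Omega(k^d)$. We have shown that this set is covered by $|\mathcal P|$ cubes of side length $O(\delta)$. Therefore $|\mathcal P|=\Omega((k/\delta)^d)$, and (7) completes the proof. $\square$

## References

1. Ambrus, G., Hsu, A., Peng, B., Yan, S.: The layer number of grids. arXiv:2009.13130 (2020)
2. Barndorff-Nielsen, O., Sobel, M.: On the distribution of the number of admissible points in a vector random sample. Theory Probab. Appl. **11**, 249–269 (1966)
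3. Beier, R., Röglin, H., Rösner, C., Vöcking, B.: The smoothed number of Pareto-optimal solutions in bicriteria integer optimization. Math. Program., Ser. A (2022)
4. Beier, R., Vöcking, B.: Random knapsack in expected polynomial time. J. Comput. Syst. Sci. **69**(3), 306–329 (2004)
5. Block, A., Bun, M., Desai, R., Shetty, A., Wu, S.: Oracle-efficient differentially private learning with public data. arXiv:2402.09483 (2024)
6. Block, A., Dagan, Y., Golowich, N., Rakhlin, A.: Smoothed online learning is as easy as statistical learning. In: Proceedings of COLT (2022)
7. Boucheron, S., Lugosi, G., Massart, P.: Concentration Inequalities. Oxford University Press (2013)
8. Brunsch, T., Goyal, N., Rademacher, L., Röglin, H.: Lower bounds for the average and smoothed number of Pareto-optima. Theory Comput. **10**, 237–256 (2014)
9. Brunsch, T., Röglin, H.: Improved smoothed analysis of multiobjective optimization. J. ACM **62**(1), 4:1–4:58 (2015)
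10. Cassels, J.W.S.: An Introduction to the Geometry of Numbers. Springer (1959)
11. Chernozhukov, V., Chetverikov, D., Kato, K.: Comparison and anti-concentration bounds for maxima of Gaussian random vectors. Probab. Theory Relat. Fields **162**, 47–70 (2015)
12. Damerow, V., Manthey, B., Meyer auf der Heide, F., Räcke, H., Scheideler, C., Sohler, C., Tantau, T.: Smoothed analysis of left-to-right maxima with applications. ACM Trans. Algorithms **8**(3) (2012)
13. Hansen, P.: Bicriterion path problems. In: Multiple Criteria Decision Making: Theory and Application, pp. 109–127. Springer (1980)
14. Har-Peled, S., Lidický, B.: Peeling the grid. SIAM J. Discrete Math. **27**, 650–655 (2013)
15. Kalai, A., Vempala, S.: Efficient algorithms for online decision problems. J. Comput. Syst. Sci. **71**(3), 291–307 (2005)
16. Moitra, A., O'Donnell, R.: Pareto optimal solutions for smoothed analysts. SIAM J. Comput. **41**(5), 1266–1284 (2012)
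17. Müller-Hannemann, M., Weihe, K.: Pareto shortest paths is often feasible in practice. In: Proceedings of WAE, pp. 185–198 (2001)
18. Röglin, H., Rösner, C.: The smoothed number of Pareto-optimal solutions in non-integer bicriteria optimization. In: Proceedings of TAMC, pp. 543–555 (2017)
19. Röglin, H., Teng, S.-H.: Smoothed analysis of multiobjective optimization. In: Proceedings of FOCS, pp. 681–690 (2009)
20. Sedeño-Noda, A., Colebrook, M.: A biobjective Dijkstra algorithm. Eur. J. Oper. Res. **276**(1), 106–118 (2019)
21. Spielman, D.A., Teng, S.-H.: Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. J. ACM **51**(3), 385–463 (2004)
22. Stein, C.M.: Estimation of the mean of a multivariate normal distribution. Ann. Stat. **9**(6), 1135–1151 (1981)
23. Yan, S.: Sharp bounds for the layer number of integer grids. arXiv:2607.24383 (2026)
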